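\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\swapnumbers
\theoremstyle{plain}
\newtheorem{thm}{THEOREM}[section]
\newtheorem{lm}[thm]{LEMMA}
\newtheorem{cor}[thm]{COROLLARY}
\newtheorem{defi}[thm]{DEFINITION}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\id}{{\rm Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Av}{Av}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\numberwithin{equation}{section}

\begin{document}

\title{\bf The Joint Range of the Fisher Informations of Projections,
and Entropy Inequalities with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to closure, all tuples of matrices that occur as the Fisher
information matrices of the projections of a random vector in $\R^n$ onto
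finitely many given subspaces. They form an explicit semidefinite cone.
Consequently, a linear inequality among them, with coefficients of either sign,
is true if and only if it is a sum of squares of score functions.

The same cone governs the entropy when each projection may be conditioned on side
information that increases with the subspace. For a random vector of finite
variance, these conditional entropies, when finite, are simultaneously
approximated by those of a Gaussian vector with Gaussian side information. In
this setting, the Gaussian optimality and the finiteness criterion of
Brascamp--Lieb theory extend to coefficients of arbitrary sign.

As an application, we remove the hypothesis of independence from the entropy
power inequalities for subset sums, at the price of attaching random signs to the
summands and conditioning each partial sum on the omitted summands. We also
characterize, and prove directly, the eigenvalue inequalities dual to
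superadditivity of the Fisher information.
\end{abstract}

\centerline{Mathematics Subject Classification Numbers: 26D15, 94A17, 90C22}

\section{Introduction}

Let $X$ be a random vector in a Euclidean space, with density $f$. Its entropy,
Fisher information matrix and Fisher information are
$$S(X)=\int f\ln f\ ,\qquad J(X)=\int\frac{\nabla f\otimes\nabla f}{f}\ ,\qquad
I(X)=\Tr J(X)\ .$$
The sign of $S$ is that of Carlen and Cordero-Erausquin \cite{CCE}, so that a
Gaussian has $S=\frac12\ln\det(J/2\pi e)$. For a $\sigma$-algebra $\F$, the
quantities $S(X|\F)$ and $J(X|\F)$ are computed from the conditional law and then
averaged.

Now fix distinct nonzero subspaces $V_1,\dots,V_m$ of $\R^n$, with orthogonal
projections $P_1,\dots,P_m$. By {\em side information} we mean a family of
$\sigma$-algebras $\F_1,\dots,\F_m$ such that
$$V_j\subset V_k\quad\Longrightarrow\quad\F_j\subset\F_k\ .$$
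We call $X$ and its side information {\em admissible} if $\E|X|^2<\infty$ and
every $S(P_jX|\F_j)$ is finite. This paper answers two questions.

\medskip
\noindent{\it (1)} Which tuples $(J(P_1X),\dots,J(P_mX))$ occur, up to closure?
In particular, for which real numbers $c_j$, of either sign, is
\begin{equation}\label{qI}
\sum_{j=1}^m c_j\,I(P_jX)\le0
\end{equation}
whenever the terms are finite?

\medskip
\noindent{\it (2)} For which real numbers $c_j$, and with which best constant
$D$, is
\begin{equation}\label{qS}
\sum_{j=1}^m c_j\,S(P_jX|\F_j)\le D
\end{equation}
for all admissible $X$ and side information?

\medskip
As a first example, let $V_m=\R^n$ and $c_m=-1$, and let the other $c_j$ be
positive. With trivial $\F_j$, \eqref{qS} is equivalent to the Brascamp--Lieb
inequality by the duality theorem of \cite{CCE}. Gaussians give the best constant
\cite{BL,L}, and dimension conditions decide whether it is finite
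\cite{B,CLL,BCCT}. The proof in \cite{CCE}, for projections of rank one,
integrates an inequality of type \eqref{qI} along the heat flow. That paper
also points to Fisher information inequalities, and to the eigenvalue
inequalities dual to them, as a source of entropy inequalities. Question (1) asks
how much this source contains. Anantharam, Jog and Nair \cite{AJN} have since
allowed several negative coefficients, provided that these belong to independent
blocks of $X$.

As a second example, let the $V_j$ be the coordinate subspaces. The entropies of
the marginals of a vector in $\R^4$ already satisfy infinitely many independent
linear inequalities \cite{Ch,M}. One might expect the Fisher informations to be
equally complicated. We shall see that finitely many explicit inequalities
describe them.

As a third example, let $X_1,\dots,X_r$ be independent random vectors in $\R^d$,
and let $N=e^{-2S/d}$ denote the entropy power. If the weights $\beta_A\ge0$
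satisfy $\sum_{A\ni i}\beta_A\le1$ for each $i$, then
\begin{equation}\label{epi0}
\sum_A\beta_A\,N\Big(\sum_{i\in A}X_i\Big)\le N\Big(\sum_{i=1}^rX_i\Big)\ .
\end{equation}
This was proved by Stam \cite{St} for singletons, and by Artstein, Ball, Barthe
and Naor \cite{ABBN} for sets of size $r-1$, which gives the monotonicity of the
entropy in the central limit theorem. The general case is due to Madiman, Barron
and Ghassemi \cite{MB,MG}. These proofs use independence in an essential way.
For dependent variables, Johnson \cite{J} obtained a conditional inequality for
two summands under a hypothesis on the scores, and Hao and Jog \cite{HJ} compared
the entropy of the sum with the joint entropy under sign symmetry.

Our principal result is the following.

\medskip
{\it One explicit finite dimensional convex cone $\C$ answers both questions. The
closure of the set of tuples of Fisher information matrices is $\C$. The closure
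of the set of vectors $(S(P_jX|\F_j))_j$, in the admissible case, is the closure
of the set of vectors $(\frac12\ln\det(J_j/2\pi e))_j$ with $J\in\C$ and every
$J_j$ positive definite.}
\medskip

Thus a closed condition on entropies, linear or not, can be proved by checking it
for determinants. This yields the theorems in the first example, and also
\eqref{epi0}. It yields new sharp inequalities as well. For instance, if a vector
in $\R^r$ has finite variance and finite entropy, and its law is invariant under
permutations and changes of sign of the coordinates, then
\begin{equation}\label{mono}
S\left(\frac{X_1+\dots+X_r}{\sqrt r}\right)\le
S\left(\frac{X_1+\dots+X_{r-1}}{\sqrt{r-1}}\ \Big|\ X_r\right)\ ,
\end{equation}
however dependent the coordinates may be.

Two limitations should be stated. Taking the $\F_j$ trivial, our results give
inequalities for unconditioned entropies, but they do not give all of them.
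Strong subadditivity, for one, fails in the presence of side information. Also,
we do not classify the cases of equality.

Several tools are borrowed. The projection property of scores is classical
\cite{St,C,Z}. Flowing towards the optimal Gaussian is a device used by Liu and
Viswanath \cite{LV}. We also use the secret sharing scheme of Ito, Saito and
Nishizeki \cite{ISN}, and the variance drop estimate of \cite{ABBN,MB}, which is
applied here to the signs instead of the summands.

Section 2 answers question (1), and Section 3 answers question (2). Section 4
contains the entropy power inequality for dependent summands, and an example in
$\R^3$ whose range of validity is computed exactly. Section 5 concerns
eigenvalues of Schr\"odinger operators.

\section{The Fisher information of projections and a semidefinite cone}

Write $j\preceq k$ if $V_j\subset V_k$, and $j\prec k$ if the inclusion is
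strict. A linear map from $V_k$ to $V_j$ is identified with an $n\times n$ matrix
that vanishes on $V_k^\perp$. Inverses and determinants of operators on $V_j$ are
taken on $V_j$.

\begin{defi}\label{cone}
The cone $\C$ consists of the tuples $J=(J_1,\dots,J_m)$, with $J_j$ a symmetric
operator on $V_j$, for which there is a positive semidefinite block matrix
$M=(M_{jk})$ on $V_1\oplus\dots\oplus V_m$ such that
\begin{equation}\label{M}
M_{jk}=M_{kj}=J_j\qquad\text{whenever }j\preceq k\ .
\end{equation}
The subset on which each $J_j$ is positive definite on $V_j$ is denoted by
$\C_+$.
\end{defi}

Factoring $M$, we see that $J\in\C$ exactly when there are a Euclidean space $H$
and linear maps $R_j:\R^n\to H$ with
\begin{equation}\label{R}
R_j=R_jP_j\ ,\qquad R_k^*R_j=J_j\quad\text{whenever }j\preceq k\ .
\end{equation}
The cone is convex, and it is closed because $\Tr M=\sum_j\Tr J_j$ bounds $M$.
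For $j\preceq k$ we have $J_k-J_j=(R_k-R_j)^*(R_k-R_j)$, and so
\begin{equation}\label{dp}
0\le J_j\le J_k\ .
\end{equation}
Call a family of subspaces $E_j\subset V_j$ {\em increasing} if $E_j\subset E_k$
whenever $j\preceq k$. The tuple of projections $(P_{E_j})$ then belongs to $\C$;
take $R_j=P_{E_j}$. In particular $(P_j)\in\C$, so $\C_+$ is dense in $\C$.

\begin{thm}\label{fisher}
For any random vector $X$ and any side information for which the matrices
$J(P_jX|\F_j)$ are finite, these matrices form an element of $\C$.

Conversely, every element of $\C$ is a limit of tuples $(J(P_jX))_j$, with no
side information, where $X$ has finite variance and a smooth positive density
with finite Fisher information.
\end{thm}

We recall some facts about scores. Let $Y$ take values in a subspace $V$, and
suppose $J(Y|\F)$ is finite. The {\em score} of $Y$ given $\F$ is
$\rho=\nabla\ln f(Y)$, where $f$ is the conditional density, and
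$J(Y|\F)=\E\,\rho\otimes\rho$. It is the unique square integrable
$\sigma(Y)\vee\F$-measurable vector such that
$$\E[Z\,\nabla\phi(Y)]=-\E[Z\,\phi(Y)\,\rho]$$
for all bounded $\F$-measurable $Z$ and all bounded $C^1$ functions $\phi$ with
bounded gradient. The existence of such a vector is equivalent to the finiteness
of $J(Y|\F)$. These descriptions give two rules.
\begin{enumerate}
\item[(a)] If $P$ is the orthogonal projection onto a subspace of $V$ and
$\F'\subset\F$, the score of $PY$ given $\F'$ is $\E[\rho\,|\,PY,\F']$.
\item[(b)] The score is unchanged if an $\F$-measurable vector is added to $Y$,
or if $\F$ is enlarged by a $\sigma$-algebra independent of $\sigma(Y)\vee\F$.
\end{enumerate}
In particular, adding an independent vector to $Y$ decreases $J(Y|\F)$.

The converse part of the theorem rests on two lemmas. The first realizes the cone
by Gaussians with side information.

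\begin{lm}\label{gauss}
Let $J\in\C_+$ and $\theta>0$. There are jointly Gaussian vectors
$X,U_1,\dots,U_m$ such that, with $\F_j=\sigma(U_i:i\preceq j)$, the conditional
law of $P_jX$ given $\F_j$ is Gaussian with covariance $(J_j+\theta P_j)^{-1}$.
\end{lm}

\head{Proof:} Let $X$ be centered Gaussian with covariance $\theta^{-1}\id$. Let
$(\xi_1,\dots,\xi_m)$ be an independent centered Gaussian vector whose covariance
is the matrix $M$ in \eqref{M}. Put $U_j=J_jX+\xi_j$. For $i\prec j$,
$$U_i-J_iJ_j^{-1}U_j=\xi_i-J_iJ_j^{-1}\xi_j\ ,$$
and the covariance of this vector with $\xi_j$ is $J_i-J_iJ_j^{-1}J_j=0$. These
vectors are therefore jointly independent of $(X,U_j)$. Hence conditioning $P_jX$
on $\F_j$ is the same as conditioning it on $J_j^{-1}U_j=P_jX+J_j^{-1}\xi_j$. The
noise term has covariance $J_j^{-1}$, which gives the claim. \qed

\medskip
The second lemma encodes finitely valued side information in a vector of $\R^n$,
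so that each projection reveals only the part intended for it.

\begin{lm}\label{hide}
Let $X$ be a random vector, let $U_1,\dots,U_m$ take finitely many values, and
put $\F_j=\sigma(U_i:i\preceq j)$. On an extension of the probability space there
is a finitely valued random vector $Z$ in $\R^n$ such that, for each $j$,
$$\sigma(P_jZ)=\F_j\vee\mathcal G_j$$
with $\mathcal G_j$ independent of $(X,U_1,\dots,U_m)$.
\end{lm}

\head{Proof:} We may assume that each $U_i$ takes values in $\{0,\dots,q-1\}$.
Put $V_0=\{0\}$, and let $K_i$ be the set of $k\in\{0,\dots,m\}$ with
$V_i\not\subset V_k$. This set contains $0$. Given $X$ and the $U_i$, and
independently for each $i$, choose digits $(s_{ik})_{k\in K_i}$ in
$\{0,\dots,q-1\}$ uniformly, subject to
$$\sum_{k\in K_i}s_{ik}\equiv U_i\pmod q\ .$$
For each $i$, any proper subfamily of these digits is uniformly distributed,
whatever the value of $U_i$.

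A real vector space is not a finite union of proper subspaces. We can therefore
choose $w_k\in V_k^\perp$ such that $P_jw_k\ne0$ whenever $V_j\not\subset V_k$.
Define
$$Z=\sum_{i=1}^m\sum_{k\in K_i}a_{ik}\,s_{ik}\,w_k\ ,$$
where the positive numbers $a_{ik}$, listed in any order, increase very rapidly.
Then $P_jZ$ is an injective function of the digits $s_{ik}$ with
$V_j\not\subset V_k$, and does not involve the other digits.

If $i\preceq j$, every $k\in K_i$ satisfies $V_j\not\subset V_k$. Thus $P_jZ$
reveals all the digits of $U_i$; equivalently, it reveals $U_i$ and the proper
subfamily with $k\ne0$. If $i\not\preceq j$, then $j\in K_i$ and $s_{ij}$ is
missing, so only a proper subfamily is revealed. Let $\mathcal G_j$ be generated
by all these proper subfamilies. \qed

\head{Proof of Theorem \ref{fisher}:} Let $\rho_j$ be the score of $P_jX$ given
$\F_j$. If $j\preceq k$, rule (a) gives $\rho_j=\E[\rho_k\,|\,P_jX,\F_j]$. Hence
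\begin{equation}\label{gram}
M_{jk}=\E\,\rho_j\otimes\rho_k
\end{equation}
satisfies \eqref{M}, and it is positive semidefinite. This proves the first part.

For the converse, it suffices to approximate the tuples
$(J(P_jX|\F_j))_j=(J_j+\theta P_j)_j$ of Lemma \ref{gauss}. Replace each $U_i$ by
a sequence of finitely valued functions of $U_i$ whose $\sigma$-algebras increase
to $\sigma(U_i)$. By rule (a) and martingale convergence, the scores converge in
$L^2$. We may thus assume that the $U_i$ are finitely valued.

Take $Z$ from Lemma \ref{hide}, and put $X_L=X+LZ$ with $L$ large. By rule (b),
the score of $P_jX_L$ given $P_jZ$ is $\rho_j$. By rule (a), the unconditional
score of $P_jX_L$ is $\E[\rho_j\,|\,P_jX_L]$. Now $\rho_j$ is a function of
$(P_jX,P_jZ)$. Rounding $P_jX_L/L$ to the nearest value of $P_jZ$ recovers this
pair outside an event whose probability tends to zero. Consequently
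$\E[\psi\,|\,P_jX_L]\to\psi$ in $L^2$ for every bounded function $\psi$ of the
pair, and by density for $\psi=\rho_j$. Therefore
$$\lim_{L\to\infty}J(P_jX_L)=J(P_jX|\F_j)\ .$$

Finally, add $\sqrt t\,G$ to $X_L$, with $G$ an independent standard Gaussian.
This gives a density of the required kind. As $t\to0$ the scores converge in
$L^2$, by the same argument with $\psi$ a bounded continuous function of
$P_jX_L$. \qed

\medskip
We next pass to the dual cone, which lists the linear inequalities.

\begin{thm}\label{sos}
Let $A_j$ be symmetric operators on $V_j$. The following are equivalent.
\begin{enumerate}
\item $\sum_j\Tr(A_jJ(P_jX))\ge0$ whenever the Fisher informations are finite.
\item There is a positive semidefinite block matrix $Y=(Y_{jk})$ on
$V_1\oplus\dots\oplus V_m$, with $Y_{jk}=0$ unless $j\preceq k$ or $k\preceq j$,
such that
\begin{equation}\label{cert}
A_j=Y_{jj}+\sum_{k\succ j}P_j(Y_{jk}+Y_{kj})P_j\qquad\text{for all }j\ .
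\end{equation}
\end{enumerate}
In that case the sum in 1 equals $\E\sum_{j,k}\rho_j\cdot Y_{jk}\rho_k$, where
$\rho_j$ is the score of $P_jX$.
\end{thm}

\head{Proof:} Let $\mathcal L$ be the space of symmetric block matrices with
$M_{jk}=M_{jj}$ for $j\prec k$. The diagonal blocks and the blocks of
incomparable pairs are free coordinates on $\mathcal L$. Hence the vanishing
condition on $Y$, together with \eqref{cert}, says exactly that
\begin{equation}\label{ext}
\Tr(YM)=\sum_j\Tr(A_jM_{jj})\qquad\text{for all }M\in\mathcal L\ .
\end{equation}
Applying this to \eqref{gram} gives the last assertion, and shows that 2
implies 1.

Assume 1. By Theorem \ref{fisher}, the right side of \eqref{ext} is nonnegative
on the positive semidefinite elements of $\mathcal L$. By the Riesz--Krein
extension theorem, it extends to a functional $M\mapsto\Tr(YM)$ with $Y\ge0$,
provided that $\mathcal L$ contains a positive definite matrix.

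To produce one, let $H=V_1\oplus\dots\oplus V_m$, and let the $i$th component of
$R_jv$ be $P_iv$ if $i\preceq j$ and $0$ otherwise. Then
$(R_j^*R_k)\in\mathcal L$. Suppose that vectors $v_j\in V_j$ are not all zero,
and let $i$ be maximal with $v_i\ne0$. The $i$th component of $\sum_jR_jv_j$ is
$v_i$. So $(R_j^*R_k)$ is positive definite. \qed

\medskip
With $A_j=-c_jP_j$, the theorem reduces \eqref{qI} to the feasibility of a
semidefinite program. For coordinate subspaces the answer is simpler. Write $X_A$
for the marginal $(X_i)_{i\in A}$.

\begin{cor}\label{coord}
Let real numbers $c_A$ be given for the nonempty $A\subset\{1,\dots,n\}$. The
inequality $\sum_Ac_AI(X_A)\le0$ holds whenever its terms are finite if and only
if $\sum_{A\in\mathcal U}c_A\le0$ for every family $\mathcal U$ that is closed
under taking supersets and whose members have a common element.
\end{cor}

\head{Proof:} If $i$ is a common element, let $E_A=\R e_i$ for $A\in\mathcal U$
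and $E_A=\{0\}$ otherwise. Then $(P_{E_A})\in\C$, and Theorem \ref{fisher} gives
necessity. Conversely, by \eqref{dp} the $i$th diagonal entry of $J(X_A)$ is a
nonnegative increasing function of $A$, which vanishes unless $i\in A$. Decompose
it into the indicators of its upper level sets, and sum over $i$. \qed

\section{The general entropy inequality with side information}

Define the set of Gaussian entropy vectors by
$$\Gamma=\Big\{\big(\tfrac12\ln\det(J_j/2\pi e)\big)_{j\le m}\ :\ J\in\C_+\Big\}
\subset\R^m\ .$$
For $c\in\R^m$, let $D(c)\in(-\infty,\infty]$ be the best constant in \eqref{qS},
and put
$$\Phi(J)=\frac12\sum_{j=1}^mc_j\ln\det(J_j/2\pi e)\ ,\qquad
D_{\mathcal G}(c)=\sup_{J\in\C_+}\Phi(J)\ .$$
Lemma \ref{gauss} shows that $D_{\mathcal G}(c)\le D(c)$.

Two conditions are necessary for $D_{\mathcal G}(c)$ to be finite. Since $\C$ is
a cone, we need
\begin{equation}\label{scal}
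\sum_{j=1}^mc_j\dim V_j=0\ .
\end{equation}
Taking $J_j=P_j+tP_{E_j}$ and letting $t\to\infty$, we also need
\begin{equation}\label{dim}
\sum_{j=1}^mc_j\dim E_j\le0\qquad
\text{for every increasing family }E_j\subset V_j\ .
\end{equation}
These conditions express semistability, in the sense of King \cite{K}, of the
diagram of inclusions among the $V_j$.

\begin{thm}\label{ent}
The closure of the set of vectors $(S(P_jX|\F_j))_{j\le m}$, over all admissible
$X$ and side information, is $\overline\Gamma$, and this set is convex. For every
$c\in\R^m$,
$$D(c)=D_{\mathcal G}(c)\ ,$$
and this constant is finite if and only if \eqref{scal} and \eqref{dim} hold.
\end{thm}

We divide the proof into three steps. The first compares the constants, the
second establishes convexity, and the third settles finiteness.

We use de Bruijn's identity in integral form \cite{Ba,CS}. If $Y$ has finite
variance, $S(Y|\F)$ is finite, and $\xi$ is a centered Gaussian with covariance
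$Q>0$, independent of $Y$ and $\F$, then
\begin{equation}\label{deb}
S(Y|\F)-S(Y+\sqrt T\xi\,|\F)
=\frac12\int_0^T\Tr\big(Q\,J(Y+\sqrt t\,\xi\,|\F)\big)\dd t\ .
\end{equation}
The conditional version follows by averaging the usual one over the conditional
laws.

\begin{lm}\label{step1}
For every $c\in\R^m$, $D(c)\le D_{\mathcal G}(c)$.
\end{lm}

\head{Proof:} Assume that $D_{\mathcal G}(c)<\infty$, so that \eqref{scal} holds.
Fix an admissible $X$ with side information $\F_j$. Adding a small independent
Gaussian to $X$ and using \eqref{deb}, we may assume that
$I_0=\sum_j\Tr J(P_jX|\F_j)$ is finite.

The supremum of $\Phi$ need not be attained, so we introduce the penalty
$\Psi(J)=\sum_j\Tr(J_j+J_j^{-1})$. Its sublevel sets in $\C_+$ are compact. Hence
for $\eta>0$ the function $\Phi-\eta\Psi$ has a maximizer $K\in\C_+$. Put
$\delta=\eta\Psi(K)$. For each fixed $J\in\C_+$,
$$\Phi(J)-\eta\Psi(J)\le\Phi(K)-\delta\le D_{\mathcal G}(c)-\delta\ .$$
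Since $\Phi(J)$ can be arbitrarily close to $D_{\mathcal G}(c)$, it follows that
$\delta\to0$ as $\eta\to0$.

For any $J\in\C$, the ray $K+sJ$, $s\ge0$, lies in $\C_+$. Differentiation at
$s=0$ gives
$$\frac12\sum_jc_j\Tr(K_j^{-1}J_j)\le\eta\sum_j\Tr(J_j-K_j^{-1}J_jK_j^{-1})
\le\eta\sum_j\Tr J_j\ .$$
Also, $K_j\le(\delta/\eta)P_j$. For $\theta>0$ small enough, the operators
$Q_j=(K_j+\theta P_j)^{-1}$ therefore satisfy
\begin{equation}\label{first}
Q_j\ge\frac{\eta}{2\delta}P_j\ ,\qquad
\frac12\sum_jc_j\Tr(Q_jJ_j)\le2\eta\sum_j\Tr J_j\quad\text{for all }J\in\C\ .
\end{equation}

Let $X'$ and $\F_j'$ be given by Lemma \ref{gauss} for $K$ and $\theta$, and take
them independent of $X$ and its side information. Put
$$X_t=X+\sqrt t\,X'\ ,\qquad F(t)=\sum_jc_j\,S(P_jX_t|\F_j\vee\F_j')\ .$$
Given $\F_j\vee\F_j'$, the law of $P_jX_t$ is a translate of the conditional law
of $P_jX$, convolved with a Gaussian of covariance $tQ_j$. Thus the matrices
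$J_j(t)=J(P_jX_t|\F_j\vee\F_j')$ satisfy $\sum_j\Tr J_j(t)\le I_0$. They form an
element of $\C$ by Theorem \ref{fisher}. By \eqref{deb} and \eqref{first},
\begin{equation}\label{flow}
F(0)-F(T)=\frac12\int_0^T\sum_jc_j\Tr(Q_jJ_j(t))\dd t\le2\eta TI_0\ .
\end{equation}

Let $v=\E|X|^2$. Convolution decreases $S$, and Gaussians minimize $S$ for a
given covariance. Hence
$$-\tfrac12\ln\det\big(2\pi e(TQ_j+vP_j)\big)\le S(P_jX_T|\F_j\vee\F_j')
\le-\tfrac12\ln\det(2\pi e\,TQ_j)\ .$$
Choose $T=\sqrt\delta/\eta$. Then $TQ_j\ge P_j/(2\sqrt\delta)$, so the two bounds
differ by at most $nv\sqrt\delta$. By \eqref{scal}, the upper bounds, summed with
the coefficients $c_j$, give $\Phi((K_j+\theta P_j)_j)\le D_{\mathcal G}(c)$.
Together with \eqref{flow}, this yields
$$F(0)\le D_{\mathcal G}(c)+\sqrt\delta\,\Big(2I_0+nv\sum_j|c_j|\Big)\ .$$
Here $F(0)$ is the left side of \eqref{qS}. Let $\eta\to0$. \qed

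\begin{lm}\label{step2}
If $J,K\in\C_+$, then $((J_j^{-1}+K_j^{-1})^{-1})_j\in\C_+$. The set
$\overline\Gamma$ is convex.
\end{lm}

\head{Proof:} Take independent Gaussian vectors for $J$ and $K$ from Lemma
\ref{gauss}, add them, and join their side information. The conditional
covariances add. Theorem \ref{fisher} gives the first assertion on letting
$\theta\to0$.

Thus $\C_+$ contains the arithmetic and harmonic means
$$A_j=\tfrac12(J_j+K_j)\ ,\qquad H_j=2(J_j^{-1}+K_j^{-1})^{-1}=J_jA_j^{-1}K_j\ ,$$
and $\det A_j\det H_j=\det J_j\det K_j$. The two means $A_j',H_j'$ of $A_j,H_j$
satisfy $H_j\le H_j'\le A_j'\le A_j$ and $A_j'-H_j'\le\frac12(A_j-H_j)$. Iteration
therefore produces a common limit $L\in\C_+$ with
$(\det L_j)^2=\det J_j\det K_j$. So $\Gamma$ is closed under taking midpoints.
\qed

\begin{lm}\label{step3}
If \eqref{scal} and \eqref{dim} hold, then $D_{\mathcal G}(c)<\infty$.
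\end{lm}

\head{Proof:} Suppose $\Phi\to\infty$ along a sequence in $\C_+$. Pass to a
subsequence along which orthonormal eigenbases of all the $J_j$ converge, and the
ratio of any two eigenvalues, of the same or of different $J_j$, converges in
$[0,\infty]$. The eigenvalues then fall into classes of comparable size, with
representatives $\tau_1,\dots,\tau_p$ such that $\tau_l/\tau_{l+1}\to\infty$. Let
$E_j^l$ be spanned by the limits of the eigenvectors of $J_j$ in the first $l$
classes.

For each $l$, this family is increasing. Indeed, let $j\prec k$. Let $u$ be a
unit eigenvector of $J_j$ in the first $l$ classes, and $w$ a unit eigenvector of
$J_k$ in a later class. By \eqref{dp},
$$\tau_l\,(u\cdot w)^2\le C\,w\cdot J_jw\le C\,w\cdot J_kw=o(\tau_l)\ .$$
The limit of $u$ lies in $V_k$ and is orthogonal to the limit of every such $w$,
so it lies in $E_k^l$.

Summation by parts and \eqref{scal} now give
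$$2\Phi(J)=\sum_{l=1}^{p-1}\ln\frac{\tau_l}{\tau_{l+1}}\ \sum_jc_j\dim E_j^l
+O(1)\ .$$
By \eqref{dim} this is bounded above, a contradiction. \qed

\head{Proof of Theorem \ref{ent}:} Lemmas \ref{step1} and \ref{step3} complete
the statements about the constants. By Lemma \ref{gauss}, every point of $\Gamma$
is a limit of entropy vectors. By Lemma \ref{step1}, no linear functional
strictly separates an entropy vector from $\overline\Gamma$. Since
$\overline\Gamma$ is closed and convex, it contains every entropy vector. \qed

\head{Remark:} Suppose that the only negative coefficient belongs to $V_m=\R^n$.
From \eqref{dp} we get $J_j\le(P_jJ_m^{-1}P_j)^{-1}$. The right side is the Fisher
information matrix of the projection of a Gaussian with covariance $J_m^{-1}$.
Ordinary Gaussians therefore suffice, and we recover the theorems of \cite{L} and
\cite{BCCT}. No splitting along critical subspaces was needed.

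\medskip
We can now say exactly which entropy inequalities the heat flow proves.

\begin{cor}\label{heat}
Assume \eqref{scal}, and let $G$ be an independent standard Gaussian. The
following are equivalent.
\begin{enumerate}
\item For every $X$ of finite variance, $\sum_jc_jS(P_j(X+\sqrt t\,G))$ is
nondecreasing in $t>0$.
\item The inequality \eqref{qI} holds; that is, $A_j=-c_jP_j$ has a certificate
as in Theorem \ref{sos}.
\item The inequality \eqref{qS} holds with $D=0$, which is its value for a
standard Gaussian without side information.
\end{enumerate}
\end{cor}

\head{Proof:} By Theorem \ref{fisher}, statement 2 says that
$\sum_jc_j\Tr J_j\le0$ on $\C$. It is equivalent to 1 by \eqref{deb} and the
convergence of the scores as $t\to0$.

Assume 2, and let $J\in\C_+$. By Lemma \ref{step2}, the path
$J_j(t)=(J_j^{-1}+tP_j)^{-1}$ lies in $\C_+$. Along it, $\Phi$ has derivative
$-\frac12\sum_jc_j\Tr J_j(t)\ge0$ and tends to $0$. So $\Phi(J)\le0$, and Theorem
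\ref{ent} gives 3. Conversely, 3 gives $\Phi((P_j+sJ_j)_j)\le0$ for $J\in\C$ and
$s\ge0$. Differentiation at $s=0$ gives 2. \qed

\section{Consequences of the general entropy inequality}

Our main application is a form of \eqref{epi0} without independence. Let
$X=(X_1,\dots,X_r)$, with each $X_i$ in $\R^d$, and let $\Av$ denote the average
over $\ep\in\{-1,1\}^r$. For a nonempty set $A\subset[r]=\{1,\dots,r\}$, define
$$N_A=\exp\Big(-\frac2d\Av\,
S\Big(\sum_{i\in A}\ep_iX_i\ \Big|\ X_{A^c}\Big)\Big)\ .$$

\begin{thm}\label{epi}
Let $X$ have finite variance and finite entropy, with no assumption of
independence. If $\beta_A\ge0$ and $\sum_{A\ni i}\beta_A\le1$ for every $i$, then
\begin{equation}\label{epi1}
\sum_A\beta_AN_A\le N_{[r]}\ .
\end{equation}
Equality holds if $\sum_{A\ni i}\beta_A=1$ for every $i$ and the $X_i$ are
independent Gaussians with proportional covariances.
\end{thm}

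\head{Remark:} If the law of $X$ is invariant under changes of sign, the average
can be omitted. The weights $\beta_A=1/(r-1)$ on the sets of size $r-1$ then give
\eqref{mono}. In general, neither the signs nor the conditioning can be dropped.
To see this, take $X_1=LG_1$ and $X_2=G_2-LG_1$, with $G_1,G_2$ independent
standard Gaussians and $L$ large.

\head{Proof:} Let $n=rd$. Let $T_{A,\ep}:\R^d\to\R^n$ be the isometry whose $i$th
block is $|A|^{-1/2}\ep_i\,\id$ for $i\in A$, and zero otherwise. Let $W_A$ be
the coordinate subspace of the blocks outside $A$, and put
$$V_{A,\ep}={\rm range}(T_{A,\ep})\oplus W_A\ .$$
When $A=[r]$, we write $T_\ep$ and $L_\ep$ for $T_{A,\ep}$ and $V_{A,\ep}$. By
the chain rule,
$$S\Big(\sum_{i\in A}\ep_iX_i\ \Big|\ X_{A^c}\Big)
=S(P_{V_{A,\ep}}X)-S(P_{W_A}X)-\frac d2\ln|A|\ ,$$
and the hypotheses make all terms finite. Thus \eqref{epi1} is a closed condition
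on the entropies of finitely many projections. Form the cone $\C$ for the
distinct nonzero subspaces involved. By Theorem \ref{ent}, it suffices to prove
\eqref{epi1} when
\begin{equation}\label{NA}
\ln N_A=\ln(2\pi e|A|)-\frac1d\Av\ln\frac{\det J_{V_{A,\ep}}}{\det J_{W_A}}
\end{equation}
for some $J\in\C_+$, the determinant on $\{0\}$ being $1$.

Let $R_V$ be the maps in \eqref{R}, and define
$$K_\ep=T_\ep^*J_{L_\ep}T_\ep\ ,\qquad
\Theta_\ep=R_{L_\ep}T_\ep K_\ep^{-1/2}\ .$$
Then $\Theta_\ep:\R^d\to H$ is an isometry. Since $L_{-\ep}=L_\ep$ and
$T_{-\ep}=-T_\ep$, we have $\Theta_{-\ep}=-\Theta_\ep$.

Fix $A$ and the signs in $A$. This fixes $V=V_{A,\ep}$, $T=T_{A,\ep}$ and
$\Sigma=R_VT$. By \eqref{dp}, for $w\in W_A$ and $u\in\R^d$,
$$(w+Tu)\cdot J_V(w+Tu)\ge w\cdot J_{W_A}w\ .$$
So the Schur complement of the block $T^*J_VT=\Sigma^*\Sigma$ in $J_V$ dominates
$J_{W_A}$. Hence
\begin{equation}\label{schur}
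\det J_V\ge\det J_{W_A}\,\det(\Sigma^*\Sigma)\ .
\end{equation}

For every choice of the remaining signs we have $L_\ep\subset V$, and so
\eqref{R} gives
$$\Sigma^*\Theta_\ep=T^*J_{L_\ep}T_\ep K_\ep^{-1/2}=T^*T_\ep K_\ep^{1/2}
=\sqrt{|A|/r}\;K_\ep^{1/2}\ .$$
Let $\E_A$ denote the average over the signs outside $A$. We apply it to this
identity, and use the Cauchy--Schwarz and arithmetic--geometric mean inequalities
in the form
\begin{equation}\label{cs}
\det(\Sigma^*B)^2\le\det(\Sigma^*\Sigma)\det(B^*B)\ ,\qquad
\det(B^*B)\le(\|B\|^2/d)^d\ .
\end{equation}
Here $B=\E_A\Theta$, and $\|\cdot\|$ is the Hilbert--Schmidt norm. By the
concavity of $\ln\det$, we obtain
$$\ln\det(\Sigma^*\Sigma)\ge d\ln\frac{|A|}{r}+\E_A\ln\det K
-d\ln\frac{\|\E_A\Theta\|^2}{d}\ .$$
Insert this and \eqref{schur} into \eqref{NA}. Since $\det K_\ep=\det J_{L_\ep}$,
Jensen's inequality gives
\begin{equation}\label{ratio}
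\frac{N_A}{N_{[r]}}\le\frac1d\Av\|\E_A\Theta\|^2\ .
\end{equation}

Finally, expand
$\Theta_\ep=\sum_{E\subset[r]}\widehat\Theta_E\prod_{i\in E}\ep_i$. Since
$\Theta$ is odd, $\widehat\Theta_\emptyset=0$. Therefore
$$\sum_A\beta_A\Av\|\E_A\Theta\|^2
=\sum_{E\ne\emptyset}\|\widehat\Theta_E\|^2\sum_{A\supset E}\beta_A
\le\Av\|\Theta\|^2=d\ ,$$
which proves \eqref{epi1}. For independent Gaussians with proportional
covariances, $N_A$ is additive in $A$, and the statement on equality follows.
\qed

\head{Remark:} For independent symmetric summands, \eqref{epi1} is \eqref{epi0}.
Theorem \ref{ent} also gives \eqref{epi0} without symmetry, for summands of
finite variance and entropy. Let the $i$th block consist of $q$ independent
copies of $X_i$, and let $\ep_i\in\{1,\dots,q\}$ select one of them. The proof of
\eqref{ratio} is unchanged, and the Hoeffding decomposition replaces the final
expansion. Only the constant term $\Av\Theta$ remains to be estimated.

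If $\ep$ and $\ep'$ differ in every coordinate, the corresponding sums are
independent. Include the orthogonal sum $V=L_\ep\oplus L_{\ep'}$ among the
subspaces. Along a sequence in $\C_+$ that approximates the entropies,
$$\det K_\ep\,\det K_{\ep'}/\det J_V\to1\ .$$
Apply the first inequality in \eqref{cs} to $\Sigma=R_V(T_\ep,T_{\ep'})$ and
$B=(\Theta_\ep,\Theta_{\ep'})$. As $B$ consists of two isometries, it gives
$\det(B^*B)\to1$, and hence $\Theta_\ep^*\Theta_{\ep'}\to0$. Thus
$\limsup\|\Av\Theta\|^2\le dr/q$, and we let $q\to\infty$.

\medskip
The second application uses both directions of Theorem \ref{fisher}. In $\R^3$,
consider the three coordinate axes, the four diagonals $\R\ep$ with
$\ep\in\{-1,1\}^3$, and the six planes spanned by an axis and a diagonal. Let
$I_{\rm ax}$, $I_{\rm di}$ and $I_{\rm pl}$ be the averages of the Fisher
informations of the projections onto these three families. Define $S_{\rm ax}$,
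$S_{\rm di}$ and $S_{\rm pl}$ in the same way.

\begin{thm}\label{cube}
The inequality
\begin{equation}\label{cubeI}
c\,I_{\rm ax}+(2-c)\,I_{\rm di}\le I_{\rm pl}
\end{equation}
holds for all random vectors in $\R^3$ with finite Fisher information if and only
if
$$\frac{5-\sqrt{13}}{6}\le c\le1\ .$$
For these $c$, every vector with finite variance and entropy satisfies
$c\,S_{\rm ax}+(2-c)\,S_{\rm di}\le S_{\rm pl}$, with equality for the standard
Gaussian.
\end{thm}

\head{Proof:} By Theorem \ref{fisher} and Corollary \ref{heat}, it is enough to
decide \eqref{cubeI} on $\C$. Put $k=1-c$. The asserted range is described by
$k\ge0$ and $3k^2\le1+k$.

Throughout, $\{i,j,l\}=\{1,2,3\}$. The plane $V$ spanned by $e_i$ and $\ep$ has
the orthonormal basis $e_i$, $\nu=(\ep_je_j+\ep_le_l)/\sqrt2$, and does not
depend on $\ep_i$. The maps in \eqref{R} are specified by the vectors
$$a_i=R_{\R e_i}e_i\ ,\qquad b_\ep=R_{\R\ep}\,\ep/\sqrt3\ ,\qquad
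u=R_Ve_i\ ,\qquad v=R_V\nu\ .$$
The constraints are
\begin{equation}\label{con}
u\cdot a_i=|a_i|^2,\quad v\cdot a_i=0,\quad
u\cdot b_\ep=\frac{\ep_i}{\sqrt3}|b_\ep|^2,\quad
v\cdot b_\ep=\sqrt{\frac23}\,|b_\ep|^2 .
\end{equation}
Since $b$ is odd, $b_\ep=\ep_1b_1+\ep_2b_2+\ep_3b_3+\ep_1\ep_2\ep_3b_0$, and
$I_{\rm di}=\sum_{i=0}^3|b_i|^2$.

Suppose first that $k$ is in the asserted range, so that $c,k\ge0$. Define
$$z=c\,a_i+\sqrt3\,k\,(b_i+\ep_j\ep_lb_0)\ ,\qquad
z'=\sqrt{3/2}\,(\ep_jb_j+\ep_lb_l)\ .$$
The two expressions in parentheses are the averages over $\ep_i$ of $\ep_ib_\ep$
and of $b_\ep$. By \eqref{con}, the mean of $u\cdot z+v\cdot z'$ over $i$ and
$\ep$ is $cI_{\rm ax}+(1+k)I_{\rm di}$. By convexity,
$|ca_i+\sqrt3kb_i|^2\le c|a_i|^2+3k|b_i|^2$. Hence the mean of $|z|^2+|z'|^2$ is
at most
$$cI_{\rm ax}+(1+k)(I_{\rm di}-|b_0|^2)+3k^2|b_0|^2\ .$$
Averaging $|u-z|^2+|v-z'|^2\ge0$, we obtain
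$$I_{\rm pl}\ge cI_{\rm ax}+(1+k)I_{\rm di}+(1+k-3k^2)|b_0|^2\ ,$$
which implies \eqref{cubeI}.

For the converse, take $H=\R^4$, $y\in\R$ and $s>0$. The vectors
$$a_i=ye_i,\quad b_\ep=\frac{\ep/\sqrt3+s\,\ep_1\ep_2\ep_3\,e_4}{1+s^2},\quad
u=ye_i+\frac{1-y}{\sqrt3\,s}\,\ep_j\ep_l\,e_4,\quad v=\nu$$
satisfy \eqref{con}. For them, \eqref{cubeI} reads
$$1+ky^2+\frac{(1-y)^2}{3s^2}\ge\frac{1+k}{1+s^2}\ .$$
Taking $y=s\to\infty$ gives $k\ge0$. Taking $y=1-3ks^2$ and comparing the terms
of order $s^2$ as $s\to0$ gives $3k^2\le1+k$. \qed

\head{Remark:} For $c=1/2$, the entropy inequality is a sum of six planar
Brascamp--Lieb inequalities. For no other $c$ does it follow by adding
inequalities that each involve one plane and its lines. Indeed, put on every
plane the Gaussian with covariance ${\rm diag}(1,q)$ in the basis $e_i,\nu$.
These six laws agree on the common lines. They would force
$\ln q\le(2-c)\ln\frac{1+2q}{3}$ for all $q>0$, and hence $c=1/2$. What rules out
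this family is the positivity of the whole matrix $M$.

\section{The eigenvalue inequalities and their direct proof}

For a bounded continuous function $v$ on a Euclidean space, put
$$\lambda(v)=\sup\left\{\int v\,\phi^2-4\int|\nabla\phi|^2\ :\ \int\phi^2=1\right\}\ ,$$
so that $-\lambda(v)$ is the infimum of the spectrum of $-4\Delta-v$. The
functional $\lambda$ is the Legendre transform of $I$. Since $I$ is convex and
weakly lower semicontinuous, we also have
\begin{equation}\label{leg}
I(Y)=\sup_v\big(\E\,v(Y)-\lambda(v)\big)\ .
\end{equation}

In \cite{CCE}, an eigenvalue inequality is derived from \eqref{qI} when the $V_j$
are lines with $\sum_jc_jP_j=\id$, and the interest of a direct proof is pointed
out. The case of a single negative coefficient is elementary, and every valid
inequality of this type has such a proof. It consists in splitting the kinetic
energy, as in the few body bounds of Hall and Post \cite{HP} and their optimized
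form \cite{BMRW}.

\begin{thm}\label{ev}
For $c_1,\dots,c_m>0$, the following are equivalent.
\begin{enumerate}
\item For all bounded continuous functions $v_j$ on $V_j$,
$$\lambda\Big(\sum_jv_j\circ P_j\Big)\le\sum_jc_j\,\lambda(v_j/c_j)\ .$$
\item $\sum_jc_jI(P_jX)\le I(X)$ for all $X$ with finite Fisher information.
\item The inequality in 2 holds for all nondegenerate Gaussian $X$.
\item There are linear maps $T_j:V_j\to\R^n$ with $P_jT_j=\id_{V_j}$ and
$\sum_jc_jT_jT_j^*\le\id$.
\end{enumerate}
\end{thm}

\head{Proof:} If 1 holds, then
$\sum_j\E\,v_j(P_jX)\le I(X)+\sum_jc_j\lambda(v_j/c_j)$. Optimizing over each
$v_j$ with \eqref{leg} gives 2, and 2 contains 3.

Consider the symmetric matrices that dominate $\sum_jc_jT_jT_j^*$ for some maps
with $P_jT_j=\id_{V_j}$. They form a closed convex set. If 4 fails, the identity
can be separated from this set. So there is $J\ge0$ with
$$\Tr J<\inf_{T_1,\dots,T_m}\sum_jc_j\Tr(T_j^*JT_j)\ .$$
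Adding a small multiple of the identity, we may assume that $J>0$. The choice
$T_j=J^{-1}(P_jJ^{-1}P_j)^{-1}$ gives $T_j^*JT_j=(P_jJ^{-1}P_j)^{-1}$. Thus the
Gaussian with covariance $J^{-1}$ violates 3.

Finally, assume 4, and let $\int\phi^2=1$. Then
$$\int\Big(\sum_jv_j\circ P_j\Big)\phi^2-4\int|\nabla\phi|^2
\le\sum_jc_j\int\Big(\frac{v_j\circ P_j}{c_j}\,\phi^2
-4|T_j^*\nabla\phi|^2\Big)\ .$$
In the $j$th integral, substitute $x=z+T_jy$ with $z\in V_j^\perp$ and
$y\in V_j$. The Jacobian is $1$, $P_jx=y$, and $\nabla_y=T_j^*\nabla$. The
definition of $\lambda$, applied for each fixed $z$, bounds this integral by
$\lambda(v_j/c_j)$. This proves 1. \qed

\end{document}
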